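# On adaptive minimax estimation of weighted densities with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $g=w(F)f$ from $n$ independent observations with unknown density $f$ and distribution function $F$. We determine, up to constants, the minimax $\mathbb L_1$ risk over Hölder balls, with or without compact support, for *every* weight $w$. The constants do not depend on $w$, which may be unbounded, discontinuous or vary with $n$. The risk is the sum of two explicit functionals of $w$. One plug-in estimator attains it adaptively for all weights, with no logarithmic loss. The upper bound comes from an oracle inequality that requires no assumption on $f$ or $w$. As an application, we obtain the sharp rate for every order statistic of $m$ variables, uniformly in $m$ and $n$. For compactly supported densities of smoothness $s$, the density of the maximum admits a uniformly consistent estimator if and only if $n/m^{1+1/s}\to\infty$.

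**Key words and phrases:** Weighted density, minimax risk, oracle inequality, plug-in approach, order statistics, reliability, coherent system.

## 1. Introduction

### 1.1 Problem statement

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. real random variables with law $P$, density $f$ and distribution function $F$. A *weight* is any probability density $w$ on $[0,1]$, and we write $W(I)=\int_Iw$. Given $w$, the aim is to estimate the density
$$g(x)=w(F(x))f(x),\qquad x\in\mathbb R .$$
We use the $\mathbb L_1$ loss, which is twice the total variation distance and is defined for all $f$ and $w$. The question is how the best possible risk depends on $w$.

### 1.2 Motivating examples

**Example 1.1 (Order statistics and systems).** The $j$-th smallest of $m$ independent copies of $X_1$ corresponds to the $\mathrm{Beta}(j,m+1-j)$ density $w_{j:m}$. The lifetime of any coherent system of $m$ i.i.d. components corresponds to a convex combination of the $w_{j:m}$ [15]. Knowing how many components must be tested to learn the lifetime law of a large system requires the joint dependence on $m$ and $n$.

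**Example 1.2 (Random maxima and pile-up).** Let $N\ge1$ be an independent random integer with generating function $\Psi$. The maximum of $N$ observations corresponds to $w=\Psi'$. Recovering a parent density from minima of $N$ variables corresponds to $w(u)=1/\Psi'(\Psi^{-1}(1-u))$. Both weights concentrate as $N$ becomes large.

### 1.3 Previous work

Navarro, Chesneau and Fadili [13] introduced the general problem. They proved $\mathbb L_p$ upper bounds for a wavelet plug-in estimator when $w$ is Lipschitz and $f$ is bounded and compactly supported. They give no lower bound for $g$. Comte and Rebafka [4] treated the pile-up model, also with a Lipschitz weight.

For the maximum, Beirlant and Devroye [1] showed that consistency in total variation is impossible when $m=n$. Moriyama [12] derived pointwise asymptotics of kernel and extreme value estimators as $m\to\infty$, under specific tail expansions. We know of no previous determination of the minimax risk for growing $m$ or for a general weight.

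### 1.4 Contributions and relation to prior work

Theorem 3.1 gives the minimax risk for all weights and all sample sizes. For the maximum of $m$ variables and compact support, it equals
$$\min\big\{1,\ (m^{s+1}/n^s)^{1/(2s+1)}\big\}$$
up to constants. Tracking the constants in [13] gives instead $mn^{-s/(2s+1)}+m^2n^{-1/2}$. That bound is small only when $n\gg m^{\max(4,\,2+1/s)}$, whereas the true threshold is $n\gg m^{1+1/s}$. Unlike [13], we treat only $p=1$.

Our estimator uses binary blocks of order statistics and a comparison statistic taken from Hao, Jain, Orlitsky and Ravindrakumar [8], whose bound is global and carries a factor $\sqrt{\log n}$. We combine these with the selection principle of Goldenshluger and Lepski [7], and add a constraint that localizes the error. Our tail condition is a variant of the one in [7]. Pointwise adaptation to small values of $f$ was studied in [14].

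### 1.5 Paper organization

Section 2 introduces the two functionals and the estimator. Section 3 states and proves the main theorems. Section 4 applies them to order statistics and systems.

## 2. Block estimators

Fix an integer $R\ge1$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $R$ and on the parameters of the class considered. They never depend on $n$ or $w$. We write $\|\xi\|_A=\int_A|\xi|$, and
$$e(\xi,A)=\inf\{\|\xi-\pi\|_A:\ \pi\text{ a polynomial of degree}<R\}.$$

### 2.1 Hölder balls and two functionals of the weight

Let $s>0$, $l=\lceil s\rceil-1$, $\gamma\in[0,1)$ and $M>0$. The ball $\mathcal H^s_\gamma(M)$ consists of the densities on $\mathbb R$ satisfying:

- **(A.1)** Smoothness: $|f^{(l)}(x)-f^{(l)}(y)|\le M|x-y|^{s-l}$ for all $x,y$.
- **(A.2)** Tails: $\int_{\{f>0\}}f^\gamma\le M$.

The case $\gamma=0$ covers compact support, and $\gamma>0$ allows polynomial tails. Set
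$$\theta=\frac s{2s+1},\qquad \tau=\frac1{s+1},\qquad \kappa=\frac{1+\gamma s}{1+s}\in[\tau,1).$$
Call $\sum_I|I|^\kappa$ the *content* of a family of intervals. The first functional is
$$\Lambda_n(w)=\sup_{\mathcal I}\sum_{I\in\mathcal I}\frac{W(I)}{(1+n|I|)^{\theta}},$$
where $\mathcal I$ runs over the finite partitions of $[0,1]$ into intervals with content at most $3$.

Put $v(u)=u(1-u)$ and $\delta(u)=\sqrt{v(u)/n}+1/n$. The second functional is
$$\Omega_n(w)=\int_0^1\frac1{\delta(u)}\int_{\{t\in[0,1]:\,|t-u|\le\delta(u)\}}|w(t)-w(u)|\,dt\,du .$$
It is an averaged modulus of continuity of the kind used in polynomial approximation [5, 9].

The *core* $I^\circ$ of an interval $I$ is the set of its points at distance at least $|I|/12$ from both ends. For $\omega\in\{0,1/2\}$, let $\mathcal W_\omega$ be the partition of $(0,1)$ into the images of the intervals $[k+\omega,k+\omega+1)$, $k\in\mathbb Z$, under $t\mapsto e^t/(1+e^t)$.

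**Lemma 2.1.**

1. If $|t-u|\le\delta(u)$, then $\delta(u)/3\le\delta(t)\le2\delta(u)$. Hence $\Omega_n(w)\le C$, and $\Omega_n(w)\le C\int\delta|w'|$ for absolutely continuous $w$.
2. If countably many non-overlapping subintervals of $[0,1]$ have total length $1$ and content at most $b$, then $\sum W(I)(1+n|I|)^{-\theta}\le(2b+1)\Lambda_n(w)$.
3. If $u\in I\in\mathcal W_\omega$, then $v(u)/2\le|I|\le2v(u)$. Each $\mathcal W_\omega$ has finite content, and the cores of the members of $\mathcal W_0\cup\mathcal W_{1/2}$ cover $(0,1)$.

*Proof.* (1) We have $|\delta(t)-\delta(u)|\le\sqrt{\delta(u)/n}\le\delta(u)/2+1/(2n)$ and $\delta\ge1/n$. The bounds on $\Omega_n$ follow by Fubini's theorem.

(2) Keep finitely many intervals and complete them to a partition with the gaps they leave. By subadditivity of $t^\kappa$, the content is still at most $b$. Group consecutive intervals greedily into groups of content at most $1$. Two successive groups have content above $1$, so there are at most $2b+1$ groups. Each group, with at most two complementary intervals, is a partition of content at most $3$. Now let the finite family increase.

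(3) The derivative of the logistic map equals $v(u)$ at the preimage of $u$, and its logarithm is $1$-Lipschitz. This gives the length bounds and the finite content. It also shows that a quarter of a unit interval carries at least a fraction $1/(4e)>1/12$ of the length of its image. Every real number lies in the middle half of one of the unit intervals used. ∎

### 2.2 Plug-in block estimator

For a rank $i\in\{1,\dots,n-1\}$, let $\Delta_i=[X_{(i)},X_{(i+1)})$ and $d_i=\min(i,n-i)$. A *block* is a dyadic set of ranks $B=\{k2^j,\dots,(k+1)2^j-1\}$ such that
$$\#B\le d_B:=\min_{i\in B}d_i .$$
Singletons and dyadic subsets of blocks are blocks. Two blocks are nested or disjoint. We identify a set of ranks with the union of its gaps $\Delta_i$. Write $\sigma_B=\sqrt{\#B}$, and $\sigma(\mathcal P)=\sum_{B\in\mathcal P}\sigma_B$ for a family $\mathcal P$ of blocks.

Let $\chi=\sum_i\mathbf 1_{\Delta_i}/|\Delta_i|$, let $\Pi_B$ be the orthogonal projection of $\mathbb L_2(B)$ onto the polynomials of degree $<R$, and put $p_B=\Pi_B\chi$. With $K=2R^3$ and $\lambda=12K$, define
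$$D(B)=\max_{\mathcal P}\sum_{B'\in\mathcal P}\big(\|p_{B'}-p_B\|_{B'}-\lambda\sigma_{B'}\big),$$
the maximum being over the partitions of $B$ into blocks. Note that $D(B)\ge-\lambda\sigma_B$. Call $B$ *admissible* if $D(B)\le2\lambda\sqrt{d_B}$. Singletons are admissible.

Among the partitions of $\{1,\dots,n-1\}$ into admissible blocks, let $\widehat{\mathcal P}$ minimize
$$\sum_{B}\big(D(B)+2\lambda\sigma_B\big),\tag{2.1}$$
with a fixed rule for ties. Its members are the *selected* blocks. Set
$$\hat f=\frac1n\sum_{B\in\widehat{\mathcal P}}p_B\mathbf 1_B .$$

Next let $k_n=\lceil10\sqrt n\rceil$, $u_k=\sin^2(k\pi/(2k_n))$ and $U_k=[u_{k-1},u_k)$ for $1\le k\le k_n$. Let $\bar w$ be the step function equal to $\bar w_k=W(U_k)/|U_k|$ on $U_k$. With $\hat F$ the empirical distribution function, the estimator is
$$\hat g=\bar w(\hat F)\,\hat f,\tag{2.2}$$
taken to be zero outside $[X_{(1)},X_{(n)})$. The same $\hat f$ serves for all weights, and it does not depend on $s$, $\gamma$ or $M$.

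## 3. Estimator convergence rates

Let
$$\mathcal R_n(w)=\inf_{\tilde g}\sup_{f\in\mathcal H^s_\gamma(M)}\mathbb E\|\tilde g-w(F)f\|_1,$$
where the infimum is over all estimators.

**Theorem 3.1.** *Let $0<s\le R$, $0\le\gamma<1$ and $M\ge M_0(s,\gamma)$. For every $n\ge2$ and every weight $w$,*
$$c\big(\Lambda_n(w)+\Omega_n(w)\big)\le\mathcal R_n(w)\le\sup_{f\in\mathcal H^s_\gamma(M)}\mathbb E\|\hat g-g\|_1\le C\big(\Lambda_n(w)+\Omega_n(w)\big).$$
*The upper bound holds for every $M$. For $\gamma=0$, the lower bound already holds over the members of the ball supported in $[0,M_0]$.*

The term $\Lambda_n$ reflects that $f$ may be small exactly where $w(F)$ is large. The term $\Omega_n$ is the price of not knowing $F$. Section 4 shows that either can dominate.

The absence of a logarithm may be surprising, since $w$ can concentrate near a point, where adaptation normally costs one [10, 2]. The explanation is that the cost of localizing the estimator is always absorbed by $\Omega_n$.

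The upper bound follows from an inequality valid for each individual density. Call a bounded open interval $A$ *regular* if
$$e(f,A)\le\sqrt{P(A)/n}\qquad\text{and}\qquad1\le nP(A)\le1+2n\,v(F(x))\quad\text{for all }x\in A.\tag{3.1}$$
Define the local effective sample size
$$N_f(x)=\sup\{nP(A):\ A\text{ regular},\ x\in A\}.$$
Bounded open intervals of mass $1/n$ are regular, so $N_f\ge1$.

**Theorem 3.2.** *There is a constant $C$, depending only on $R$, such that for every density $f$ on $\mathbb R$, every weight $w$ and every $n\ge2$,*
$$\mathbb E\|\hat g-g\|_1\le C\Big(\int g\,N_f^{-1/2}+\Omega_n(w)\Big).$$

### 3.1 Proof of Theorem 3.2

We control the error on one block, then on a run of consecutive ranks, then on a fixed interval. Finally we decompose the weight into indicators of intervals.

For a block $B$, let $T(B)$ be the minimum of (2.1) over the partitions of $B$ into admissible blocks. Then $T(B)\ge\lambda\sigma_B$, and $T(B)=\lambda$ for singletons. Put
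$$\Gamma(B)=T(B)+\|p_B-nf\|_B+\|n\hat f-nf\|_B\,\mathbf 1_{\{B\text{ is a union of selected blocks}\}} .$$

**Lemma 3.3.** *For any block $B$ and any integrable $\xi\ge0$, possibly random,*
$$\Gamma(B)\le C\big(e(\xi,B)+\|\xi-nf\|_B+\Theta(B)\big).$$
*Here $\Theta(B)$ is a function of the numbers $\mathcal E_i=\int_{\Delta_i}\xi$, $i\in B$. If these are i.i.d. standard exponential, then $\mathbb E\Theta(B)\le C\sigma_B$.*

*Proof.* Define
$$\zeta(B)=1+\max_{k\in B}\Big|\sum_{i\in B,\,i\le k}(\mathcal E_i-1)\Big|,\qquad V(B)=\max_{\mathcal P}\sum_{B'\in\mathcal P}\big(\zeta(B')-12\sigma_{B'}\big),$$
where $\mathcal P$ runs over the partitions of $B$ into blocks. Summing over sub-blocks, put
$$\Theta(B)=\sigma_B+V(B)_++\sum_{B'\subset B}\sigma_{B'}\mathbf 1_{\{V(B')>\sigma_B\}} .$$
The function $\Xi(B)=e(\xi,B)+V(B)$ is superadditive over partitions into blocks.

The Legendre polynomial of degree $k$ is bounded by $1$ and has total variation at most $2k$. Expanding $\Pi_B$ in this basis, and integrating by parts for the second bound, gives
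$$\|\Pi_B\eta\|_B\le R^2\|\eta\|_B,\qquad\|\Pi_B\eta\|_B\le K\sup_x\Big|\int_{B\cap(-\infty,x]}\eta\Big| .$$
For $\eta=\chi-\xi$ the supremum is at most $\zeta(B)$, because $\chi$ gives mass $1$ to each gap. Since $1+R^2\le K$, we get $\|p_B-\xi\|_B\le K\zeta(B)+Ke(\xi,B)$. Hence, for every partition $\mathcal P$ of $B$ into blocks,
$$\sum_{B'\in\mathcal P}\|p_{B'}-\xi\|_{B'}\le K\,\Xi(B)+\lambda\sigma(\mathcal P).\tag{3.2}$$
Applying this to $\mathcal P$ and to $\{B\}$ yields
$$D(B)\le2K\,\Xi(B)+\lambda\sigma_B.\tag{3.3}$$

If $B'\subset B$ is inadmissible, (3.3) gives $\Xi(B')>6\sqrt{d_{B'}}\ge6\sigma_B$. So $e(\xi,B')>\sigma_B$ or $V(B')>\sigma_B$. At depth $j$ below $B$, at most $e(\xi,B)/\sigma_B$ blocks satisfy the first inequality, and each has $\sigma_{B'}=2^{-j/2}\sigma_B$.

Let $\mathcal A$ be the partition of $B$ into its maximal admissible sub-blocks. Each member is $B$ itself or half of an inadmissible block, so $\sigma(\mathcal A)\le C(e(\xi,B)+\Theta(B))$. By (3.3),
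$$T(B)\le2K\,\Xi(B)+3\lambda\sigma(\mathcal A)\le C\big(e(\xi,B)+\Theta(B)\big).$$
If the selected blocks form a partition $\mathcal P$ of $B$, that partition attains $T(B)$, so $\lambda\sigma(\mathcal P)\le T(B)$. The bound on $\Gamma(B)$ now follows from (3.2).

Suppose that the $\mathcal E_i$ are i.i.d. exponential. We have $\mathbb Ee^{t(\mathcal E_i-1)}\le e^{t^2}$ for $|t|\le1/2$. Doob's $\mathbb L_2$ inequality therefore gives $\mathbb Ee^{\zeta(B)/(2\sigma_B)}\le8e^{3/4}$. Let $\mu_j=\mathbb Ee^{V(B)/(2\sigma_B)}$ when $\#B=2^j$. If $B_1,B_2$ are the halves of $B$, then
$$V(B)=\max\{\zeta(B)-12\sigma_B,\ V(B_1)+V(B_2)\}.$$
Since $8e^{3/4-6}<1/16$, independence and Jensen's inequality give
$$\mu_0\le\tfrac1{16},\qquad\mu_j\le\tfrac1{16}+\mu_{j-1}^{\sqrt2}.$$
As $8^{-\sqrt2}<1/16$, induction gives $\mu_j\le1/8$ for all $j$. Consequently
$$\mathbb E\Theta(B)\le C\sigma_B+\sigma_B\sum_{j\ge0}2^{j/2}\exp(-2^{j/2}/2)\le C\sigma_B.\qquad∎$$

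**Lemma 3.4.** *Let $S=\{i_1,\dots,i_2\}$ be a run of consecutive ranks, and let $\mathcal Q$ be a partition of $S$ into blocks. With $\partial S=\sqrt{d_{i_1}}+\sqrt{d_{i_2}}$,*
$$\|n\hat f-nf\|_S\le2\sum_{B\in\mathcal Q}\Gamma(B)+7\lambda\,\partial S,\qquad\|n\hat f\|_S\le C(\#S+\partial S).$$

*Proof.* Let $\hat B$ be a selected block that strictly contains a member of $\mathcal Q$. Then $\hat B\cap S$ is partitioned by a subfamily $\mathcal Q'$ of $\mathcal Q$.

If $\hat B\subset S$, optimality of $\widehat{\mathcal P}$ gives $D(\hat B)\le\sum_{\mathcal Q'}T(B)$. Hence
$$\sum_{B\in\mathcal Q'}\|p_{\hat B}-p_B\|_B\le D(\hat B)+\lambda\sigma(\mathcal Q')\le2\sum_{B\in\mathcal Q'}T(B).$$

Otherwise $\hat B$ contains $i_1$ or $i_2$. The set $\hat B\setminus S$ consists of at most two end segments of $\hat B$, each a union of blocks of distinct sizes. These blocks complete $\mathcal Q'$ to a partition of $\hat B$, and their $\sigma$'s sum to at most $5\sigma_{\hat B}$. By admissibility,
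$$\sum_{B\in\mathcal Q'}\|p_{\hat B}-p_B\|_B\le D(\hat B)+5\lambda\sigma_{\hat B}+\lambda\sigma(\mathcal Q')\le7\lambda\sqrt{d_{\hat B}}+\sum_{B\in\mathcal Q'}T(B).$$

Every member of $\mathcal Q$ not yet treated is a union of selected blocks. The triangle inequality gives the first claim. For the second, take for $\mathcal Q$ the singletons, for which $\|p_B\|_B=1$ and $T(B)=\lambda$. ∎

**Lemma 3.5.** *For every compact interval $J=[a,b]$,*
$$\mathbb E\|\hat f-f\|_J\le C\Big(\int_JfN_f^{-1/2}+\delta(F(a))+\delta(F(b))\Big).$$

*Proof.* Write $\delta_J=\delta(F(a))+\delta(F(b))$.

*Step 1.* We show that, for any fixed finite partition of $J$ into intervals $A$,
$$\mathbb E\|\hat f-f\|_J\le C\sum_A\Big(e(f,A)+\sqrt{P(A)/n}+\frac1n\Big)+C\delta_J.\tag{3.4}$$
Outside $[X_{(1)},X_{(n)})$ the expected error is at most $2/n$. Let $S$ be the run of gaps meeting $J$. When it is nonempty, its end ranks are within $1$ of $n\hat F(a)$ and $n\hat F(b)$. Thus $\mathbb E\,\partial S\le Cn\delta_J$.

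A gap of $S$ either contains a knot of the partition or lies between two observations in the same $A$. Treat the gaps of the first kind as singletons. For these, $\Gamma\le\lambda+2+2nP(\Delta_i)$. The gap containing a fixed point has expected mass at most $2/n$, so each knot contributes at most $C$ in expectation.

For each $A$, split the run of gaps of the second kind into maximal blocks. The dyadic parent of such a block of size $2^j$ contains an end of the run or a rank $i$ with $d_i<2^{j+1}$. So there are boundedly many blocks of each size. If $\nu$ is the number of observations in $A$, it follows that $\sum\sigma_B\le C\sqrt\nu$.

Condition on $\nu$ and on the number of observations to the left of $A$. This fixes the ranks of these blocks. On an enlarged space, let $G$ be a $\mathrm{Gamma}(\nu+1)$ variable, conditionally independent of the sample, and put $\xi=Gf/P(A)$ on $A$. By the classical representation of uniform spacings, the numbers $\int_{\Delta_i}\xi$ are conditionally i.i.d. standard exponential. Moreover,
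$$\mathbb E\|\xi-nf\|_A=\mathbb E|G-nP(A)|\le C\big(\sqrt{nP(A)}+1\big),\qquad e(\xi,A)\le ne(f,A)+\|\xi-nf\|_A .$$
By Lemma 3.3, the expected sum of $\Gamma(B)$ over these blocks is at most $C(ne(f,A)+\sqrt{nP(A)}+1)$. Lemma 3.4 now gives (3.4).

*Step 2.* Cover $J$ by the smallest possible number of regular intervals $A_1,\dots,A_k$, ordered from left to right, and put $y_i=nP(A_i)\ge1$. Applying (3.4) to a partition whose $i$-th interval lies in $A_i$ gives
$$\mathbb E\|\hat f-f\|_J\le\frac Cn\sum_{i=1}^k\sqrt{y_i}+C\delta_J .$$
Consecutive intervals of the cover overlap. By minimality, $a\in A_1$, $b\in A_k$, the other intervals lie in $J$, and no point is covered three times. Also, no regular interval meets both $A_i$ and $A_{i+3}$, since it could replace the two intervals between them.

For $4\le i\le k-3$ we thus have $N_f\le Y_i:=y_{i-2}+\dots+y_{i+2}$ on $A_i$. Sum the inequality
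$$\sqrt{y_i}\le\frac{\sqrt{Y_i}}{10}+\frac{5y_i}{2\sqrt{Y_i}}$$
over these $i$ to obtain
$$\sum_{i=4}^{k-3}\sqrt{y_i}\le\frac12\sum_{i=1}^k\sqrt{y_i}+5n\int_JfN_f^{-1/2}.$$
Finally, $v$ is $1$-Lipschitz, so (3.1) gives $y_i\le1+2nv(F(a))+2(y_1+\dots+y_{i-1})$. Hence $\sqrt{y_i}\le Cn\delta_J$ for $i\le3$, and likewise for $i\ge k-2$. The lemma follows. ∎

**Proof of Theorem 3.2.** Fix $\alpha\in(0,1)$, choose $x_\alpha$ with $F(x_\alpha)=\alpha$, and let $Z=n|\hat F(x_\alpha)-\alpha|$. On $[X_{(1)},X_{(n)})$, the indicators $\mathbf 1_{\{\hat F\ge\alpha\}}$ and $\mathbf 1_{\{F\ge\alpha\}}$ can differ only on gaps with ranks between $n\alpha$ and $n\hat F(x_\alpha)$. There are at most $Z+1$ such ranks, and they satisfy $d_i\le2nv(\alpha)+Z$. Since $\mathbb EZ\le\sqrt{nv(\alpha)}$, Lemma 3.4 gives
$$\mathbb E\int|\mathbf 1_{\{\hat F\ge\alpha\}}-\mathbf 1_{\{F\ge\alpha\}}|\,|\hat f|\le C\delta(\alpha).$$
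For $\alpha\in\{0,1\}$ the left side is zero. Let $I=[\alpha_1,\alpha_2)\subset[0,1]$. Exhausting $F^{-1}(I)$ by compact intervals in Lemma 3.5, we obtain
$$\mathbb E\|\mathbf 1_I(\hat F)\hat f-\mathbf 1_I(F)f\|_1\le C\Big(\int\mathbf 1_I(F)fN_f^{-1/2}+\delta(\alpha_1)+\delta(\alpha_2)\Big).$$

Apply this to each component of $\{\bar w>t\}$ and integrate over $t>0$. With $\bar w_0=\bar w_{k_n+1}=0$, the point $u_k$ is an endpoint for a set of levels of measure $|\bar w_{k+1}-\bar w_k|$. Therefore
$$\mathbb E\|\hat g-\bar w(F)f\|_1\le C\int\bar w(F)fN_f^{-1/2}+C\sum_{k=0}^{k_n}\delta(u_k)|\bar w_{k+1}-\bar w_k|.\tag{3.5}$$

Let $u\in U_k$. The identity $\sin^2y-\sin^2z=\sin(y-z)\sin(y+z)$ shows that $U_k$ and its neighbours lie within $\delta(u)$ of $u$ and have length at least $c\delta(u)$. Averaging $|w(t)-w(u)|$ over $U_k\times U_k$ and $U_k\times U_{k+1}$ thus gives
$$\|w-\bar w\|_1+\sum_{k=1}^{k_n-1}\delta(u_k)|\bar w_{k+1}-\bar w_k|\le C\,\Omega_n(w).$$
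The two remaining terms of the sum in (3.5) are at most $CW(U_1\cup U_{k_n})$. This is at most $C\int gN_f^{-1/2}$, because $N_f\le2$ where $F\in U_1\cup U_{k_n}$. To finish, use $\|\bar w(F)f-g\|_1=\|\bar w-w\|_1$ and $N_f\ge1$. ∎

### 3.2 Proof of the upper bound in Theorem 3.1

We use a lemma of Colombini, Jannelli and Spagnolo [3, Lemma 1], in the form of [6, Theorem A]. Let $s>1$ and $\phi\ge0$ on $[-1,1]$. If the derivatives of $\phi$ up to order $l$ and the $(s-l)$-Hölder constant of $\phi^{(l)}$ are bounded by $C_1$, then $\phi^{1/s}$ is absolutely continuous and $\int|(\phi^{1/s})'|\le C(s,C_1)$.

**Lemma 3.6.** *If $f\in\mathcal H^s_\gamma(M)$, then $\{f>0\}$ is covered by countably many compact intervals $Q$ with*
$$\inf_Qf\ge cP(Q)^{s\tau}>0,\qquad\sum_QP(Q)^\kappa\le C.\tag{3.6}$$

*Proof.* If $f(x)>0$, continuity gives $r\in(0,1]$ with $P([x-r,x+r])=r^{s+1}$. The function $\phi(y)=r^{-s}f(x+ry)$ is a density on $[-1,1]$ satisfying (A.1). Its Taylor polynomial at $0$ has $\mathbb L_1$ norm at most $1+2M$, hence bounded coefficients. So $\phi$ and its derivatives up to order $l$ are bounded by $C$. In particular,
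$$\int_{[x-r,x+r]\cap\{f>0\}}f^\gamma\ge(Cr^s)^{\gamma-1}r^{s+1}=c\,r^{(s+1)\kappa}.$$
By Besicovitch's theorem, countably many of these intervals cover $\{f>0\}$ with bounded overlap. By (A.2), they satisfy $\sum r^{(s+1)\kappa}\le C$.

By scaling, and since $\kappa\ge\tau$, it now suffices to cover $\{\phi>0\}$ by intervals $Q\subset[-1,1]$ whose masses $\mu_Q=\int_Q\phi$ satisfy $\inf_Q\phi\ge c\mu_Q^{s\tau}$ and $\sum\mu_Q^\tau\le C$.

Let $\mathfrak m$ be Lebesgue measure on $[-1,1]$ if $s\le1$, and the measure with density $1+|(\phi^{1/s})'|$ if $s>1$. Its total mass is at most $C$. For $\phi(y)>0$, take the largest $r'\le\phi(y)^{1/s}$ such that
$$\phi(y)/2\le\phi\le2\phi(y)\quad\text{on }Q=[y-r',y+r']\cap[-1,1].$$
Then $\mu_Q\le4\phi(y)^{1+1/s}$. This gives the lower bound on $\inf_Q\phi$, and also $\mu_Q^\tau\le C\phi(y)^{1/s}$.

We claim that $\phi(y)^{1/s}\le C\mathfrak m(Q)$. If $r'=\phi(y)^{1/s}$, this holds because $|Q|\ge\min(r',1)$ and $\phi\le C$. Otherwise $\phi$ takes the value $\phi(y)/2$ or $2\phi(y)$ on $Q$. The claim then follows from (A.1) if $s\le1$, and from the variation of $\phi^{1/s}$ on $Q$ if $s>1$. A second use of Besicovitch's theorem gives a subcover with $\sum\mu_Q^\tau\le C\mathfrak m([-1,1])\le C$. ∎

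Order the intervals of Lemma 3.6 by decreasing mass, and remove from each the union of its predecessors. What remains is an interval, since no predecessor is strictly contained in it. Then cut each interval so that its image under $F$ lies in one member of $\mathcal W_0$. Each member of $\mathcal W_0$ receives at most two cut pieces, so (3.6) still holds by Lemma 2.1(3). The images $F(Q)$ now do not overlap and have total length $1$.

Let $x$ be interior to one of these intervals $Q$, and put $z=nP(Q)$. Let $A\subset Q$ be an open interval containing $x$, with $nP(A)=y$. By (3.6), $|A|\le CP(A)P(Q)^{-s\tau}$. Taylor's formula gives
$$ne(f,A)\le nM|A|^{s+1}\le Cy^{s+1}z^{-s}.$$
For $y=cz^{2\theta}$ with $c$ small, this is at most $\sqrt y$. If this $y$ is at least $1$, then $y<z$, such an $A$ exists, and it is regular by Lemma 2.1(3). Hence $N_f(x)\ge\max(1,cz^{2\theta})$. By Lemma 2.1(2),
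$$\int gN_f^{-1/2}\le C\sum_Q\frac{W(F(Q))}{(1+n|F(Q)|)^\theta}\le C\Lambda_n(w).$$
Theorem 3.2 concludes the proof. ∎

### 3.3 Proof of the lower bound in Theorem 3.1

*Step 1: a family of hypercubes.* Fix a smooth density $\beta$ supported in $[0,1]$, positive on $(0,1)$, and constant between its quantiles of orders $1/24$ and $23/24$. Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[1/24,23/24]$. Put $c_0=1/(2\|\psi'\|_\infty)$.

Let $\mathcal I$ be a finite partition of $[0,1]$ whose content is bounded by a constant depending only on $s$ and $\gamma$. Define
$$f_0(x)=\sum_{I\in\mathcal I}|I|^{s\tau}\beta\big((x-x_I)/|I|^\tau\big),$$
with the supports placed side by side from $0$, in the order of $\mathcal I$. The $I$-th term has mass $|I|$. Let $I^+$ be the set of points of $I$ at distance at least $|I|/24$ from its ends. On $F_0^{-1}(I^+)$, the density $f_0$ is a fixed multiple of $|I|^{s\tau}$.

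Take finitely many non-overlapping intervals $J=[u_J,u_J+|J|]$, each contained in some $I^+$, and numbers $a_J$ with
$$|a_J|\le c_0(|J|/|I|)^s,\qquad na_J^2|J|\le10.\tag{3.7}$$
Put $\phi_J(u)=a_J|J|\,\psi((u-u_J)/|J|)$. For $\varepsilon_J\in\{0,1\}$, let
$$F_\varepsilon=F_0+\sum_J\varepsilon_J\phi_J(F_0),\qquad f_\varepsilon=\Big(1+\sum_J\varepsilon_J\phi_J'(F_0)\Big)f_0 .$$
These are densities with $f_0/2\le f_\varepsilon\le3f_0/2$, so $\int_{\{f_\varepsilon>0\}}f_\varepsilon^\gamma\le C\sum|I|^\kappa$.

The $J$-th perturbation has width $\ell_J\asymp|J||I|^{-s\tau}$ and, by (3.7), height at most $C\ell_J^s$. Thus $f_0$ and $f_\varepsilon-f_0$ are each sums of disjointly supported rescalings of a fixed smooth function, with height at most $C\,(\text{width})^s$. Their Hölder constants are therefore bounded, and $f_\varepsilon\in\mathcal H^s_\gamma(M_0)$ for a suitable $M_0$. If $\gamma=0$, the support has length $\sum|I|^\kappa\le M_0$.

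On $F_0^{-1}(J)$, the target $w(F_\varepsilon)f_\varepsilon$ depends only on $\varepsilon_J$. The $\mathbb L_1$ distance between its two versions there is
$$L_J=\int_J\big|w(u+\phi_J(u))(1+\phi_J'(u))-w(u)\big|\,du .$$
The Kullback divergence of the sample law with $\varepsilon_J=1$ from the one with $\varepsilon_J=0$, the other coordinates being equal, is at most $n\int\phi_J'^2\le C$. The minimum of these two laws therefore has mass at least $e^{-C}/2$. Averaging over $\varepsilon$, as in Assouad's lemma [16, Chapter 2], gives
$$\mathcal R_n(w)\ge c\sum_JL_J.\tag{3.8}$$

*Step 2: $\mathcal R_n\ge c\Lambda_n$.* Take a partition that nearly attains $\Lambda_n(w)$. Subdivide each of its intervals by an affine copy of $\mathcal W_\omega$, keeping finitely many pieces and merging the others into two end pieces. The content stays bounded. Subdivision increases the factors $(1+n|I|)^{-\theta}$. By Lemma 2.1(3), for one choice of $\omega$ and enough pieces, the resulting partition $\mathcal I$ satisfies
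$$\sum_{I\in\mathcal I}W(I^\circ)(1+n|I|)^{-\theta}\ge\Lambda_n(w)/4.$$

In each $I$, take a grid of mesh $\ell=|I|(1+n|I|)^{-1/(2s+1)}/24$, and let the $J$'s be its cells that meet $I^\circ$. They lie in $I^+$. Among the three grids shifted by multiples of $\ell/3$, choose one for which the middle thirds of these cells have total $W$-mass at least $W(I^\circ)/3$. Set
$$a_J=c_0(\ell/|I|)^s=c(1+n|I|)^{-\theta}.$$
Then (3.7) holds.

Let $u$ lie in the middle third of $J$. Integrating the expression inside the absolute value in $L_J$ from $u_J$ to $u$ gives
$$L_J\ge W([u,u+a_J\ell]).$$
At most $1/a_J$ such intervals cover the middle third, so $L_J$ is at least $a_J$ times its $W$-mass. This uses only that $w\ge0$. Now (3.8) gives $\mathcal R_n(w)\ge c\Lambda_n(w)$.

*Step 3: $\mathcal R_n\ge c\Omega_n$.* Write $\Omega_n(w)=\int_0^1O(u)\,du$, where $O$ is the outer integrand. Call $I\in\mathcal W_\omega$ *large* if $n|I|\ge C_2$, for a large constant $C_2$. On a large interval,
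$$\sqrt{|I|/(2n)}\le\delta(u)\le3\sqrt{|I|/n}.$$
By Fubini's theorem there is $h_I$, with $|h_I|\le3\sqrt{|I|/n}$, such that
$$\int_{I^\circ}O\le C\int_{I^\circ}|w(u+h_I)-w(u)|\,du .$$
Let $\mathcal I$ be a finite truncation of $\mathcal W_\omega$ that keeps all the large intervals. For each large $I$, take $J=I^+$ and $a_J=h_I/|J|$. Condition (3.7) holds if $C_2$ is large enough. Since $\phi_J=h_I$ on $I^\circ$, we have $\int_{I^\circ}O\le CL_J$. By (3.8), applied for both values of $\omega$, the cores of the large intervals contribute at most $C\mathcal R_n(w)$ to $\Omega_n(w)$.

All remaining points satisfy $v(u)\le2C_2/n$. By Lemma 2.1(1), they contribute at most $CW(\{v\le C/n\})$. This is at most $C\Lambda_n(w)$, as one sees from a partition into at most three intervals. Step 2 then gives $\Omega_n(w)\le C\mathcal R_n(w)$, and Theorem 3.1 is proved. ∎

## 4. An illustrative application

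We return to Example 1.1, under the assumptions of Theorem 3.1. Let $\rho=\min\{1,\theta/(1-\kappa)\}$.

**Corollary 4.1.** *Let $1\le j\le m$ and $k=\min(j,m+1-j)$. Uniformly in $j$, $m$ and $n$,*
$$\mathcal R_n(w_{j:m})\asymp\min\Big\{1,\ \Big(\frac m{\sqrt k\,n^{1-\kappa}}\Big)^{\rho}+\sqrt{\frac mn}\Big\},\tag{4.1}$$
*and $\hat g$ attains this rate.*

*Proof.* By symmetry, assume $j=k$. Put $w=w_{k:m}$ and $H=m/\sqrt k$. The density $w$ has mean $\bar u=k/(m+1)$, a mode $u_*\le k/m$, and standard deviation $\varsigma\asymp1/H$ with $\varsigma\le\bar u/\sqrt k$. It is log-concave, so $\|w\|_\infty\le1/\varsigma\le CH$ by [11, Lemma 5.5]. By Chebyshev's inequality, $L=[\bar u-2\varsigma,\bar u+2\varsigma]\cap[0,1]$ satisfies $W(L)\ge3/4$, and hence $|L|\asymp1/H$.

*The functional $\Lambda_n$.* Since $(1-\kappa)\rho\le\theta$, Jensen's inequality gives, for any partition of content at most $3$,
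$$\sum_I\frac{W(I)}{(1+n|I|)^\theta}\le\Big(\sum_IW(I)(n|I|)^{\kappa-1}\Big)^\rho\le C(Hn^{\kappa-1})^\rho .$$
Conversely, for $z\le|L|$, some subinterval of $L$ of length $z$ has $W$-mass at least $cHz$. Cut it into $\lfloor z^{-\kappa/(1-\kappa)}\rfloor$ equal parts. Their content is at most $1$, so
$$\Lambda_n(w)\ge cHz\,(1+nz^{1/(1-\kappa)})^{-\theta}.$$
The choices $z=|L|$ and $z=\min(|L|,n^{\kappa-1})$ show that $\Lambda_n(w)\asymp\min\{1,(Hn^{\kappa-1})^\rho\}$.

*Upper bound for $\Omega_n$.* Unimodality and integration by parts give $\int|w'|\le Cm$ and
$$\int_0^1\sqrt u\,|w'|\le2\sqrt{u_*}\,\|w\|_\infty+\int_0^1\frac{w}{2\sqrt u}\le C\sqrt m+\|w\|_\infty^{1/2}\le C\sqrt m .$$
By Lemma 2.1(1), $\Omega_n(w)\le C\min(1,\sqrt{m/n})$.

*The lower bound $c\min(1,\sqrt{m/n})$.* For $k<256$, it follows from the estimate of $\Lambda_n$, because $(1-\kappa)\rho<1/2$. Let $k\ge256$ and $m\le n$. On $L^*=[\bar u-2\varsigma,\bar u+7\varsigma]$ we have $\delta\asymp\varsigma\sqrt{m/n}$. For $0<h\le\varsigma$ and $i=\lceil4\varsigma/h\rceil$, the intervals $L$ and $L+ih$ do not overlap. Therefore
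$$\frac12\le W(L)-W(L+ih)\le i\int_{L^*}|w(u+h)-w(u)|\,du .$$
The last integral is thus at least $h/(10\varsigma)$. Averaging over $0<h\le c\varsigma\sqrt{m/n}$ gives $\Omega_n(w)\ge c\sqrt{m/n}$. The case $n<m$ follows because $\mathcal R_n$ is nonincreasing in $n$. ∎

Several cases are worth recording.

**(a) Series and parallel systems.** For $k=1$, uniformly consistent estimation is possible if and only if $n/m^{(1+1/s)/(1-\gamma)}\to\infty$.

**(b) Majority systems.** For $k\asymp m$ and $\gamma=0$, the rate is
$$\min\big\{1,\ m^{(s+1)/(4s+2)}n^{-s/(2s+1)}+\sqrt{m/n}\big\}.$$
The two terms exchange roles at $m\asymp n^{1/s}$. For $s\ge1$, consistency is possible exactly when $n/m\to\infty$.

**(c) General coherent systems.** Both $\Lambda_n$ and $\Omega_n$ are convex in $w$. So, up to constants, series and parallel systems are the hardest among all coherent systems with $m$ components.

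**(d) Geometric maxima.** The weight $w(u)=\eta/(1-u(1-\eta))^2$ is monotone, is bounded by $1/\eta$, and satisfies $W([1-\eta,1])\ge1/2$. These are the only properties used above when $k=1$. Hence (4.1) holds with $k=1$ and $m=1/\eta$. The simulations in [13] show errors growing as $\eta$ decreases. In the minimax $\mathbb L_1$ sense, no estimator avoids this.

**Remark 4.2 (Besov balls).** The upper bound in (4.1) with $\gamma=0$ also holds over the Besov balls $B^s_{q,r}$ on a compact interval used in [13], for all $q,r\ge1$ and $0<s<R$. Such densities lie within $Ci^{-s}$ in $\mathbb L_1$ of a piecewise polynomial with $i$ pieces.

To see the bound, cut the line into intervals of mass $y/n$, where $1\le y\le n$, and one remainder. At most $C(i+ni^{-s}/\sqrt y)$ of them fail to be regular. Taking $i=\lceil(n/\sqrt y)^\tau\rceil$ gives $P(N_f<y)\le Cn^{\tau-1}y^{1-\tau/2}$, a bound that is trivial for $y>n$. Hence, if $w\le H$,
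$$\int gN_f^{-1/2}\le\int_0^1\min\{1,CHn^{\tau-1}t^{\tau-2}\}\,dt\le CH^{1-\theta}n^{-\theta},$$
and Theorem 3.2 applies.

**Remark 4.3 (Regular tails).** The same estimator is faster at well-behaved densities. Suppose that $f$ is positive and $C^R$ on $\{0<F<1\}$, with $|f^{(i)}|\le Mf^{i+1}/v(F)^i$ for $i\in\{1,R\}$. The normal, Weibull and Pareto laws satisfy this.

For $I\in\mathcal W_0$, the density then varies by a bounded factor on $F^{-1}(I)$. Taylor's formula gives $e(f,A)\le CP(A)^{R+1}|I|^{-R}$ for intervals $A\subset F^{-1}(I)$. As in Section 3.2, $N_f\ge c(nv(F))^{2R/(2R+1)}$ almost everywhere. Every coherent system with $m\le n$ components has $w\le m$ and $\Omega_n(w)\le C\sqrt{m/n}$, so
$$\mathbb E\|\hat g-g\|_1\le C(m/n)^{R/(2R+1)}.$$
For the maximum and $R=2$, this is the order of the pointwise relative error found in [12] with bandwidths that depend on the unknown tail.

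## References

1. J. Beirlant and L. Devroye. On the impossibility of estimating densities in the extreme tail. *Statist. Probab. Lett.* 43 (1999), 57–64.
2. T. T. Cai and M. G. Low. Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* 33 (2005).
3. F. Colombini, E. Jannelli and S. Spagnolo. Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. *Ann. Scuola Norm. Sup. Pisa* 10 (1983).
4. F. Comte and T. Rebafka. Adaptive density estimation in the pile-up model involving measurement errors. arXiv:1011.0592.
5. Z. Ditzian and V. Totik. *Moduli of Smoothness*. Springer, 1987.
6. M. Ghisi and M. Gobbino. Higher order Glaeser inequalities and optimal regularity of roots of real functions. arXiv:1107.2694.
7. A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* 159 (2014).
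8. Y. Hao, A. Jain, A. Orlitsky and V. Ravindrakumar. SURF: a simple, universal, robust, fast distribution learning algorithm. arXiv:2002.09589.
9. K. G. Ivanov. On a new characteristic of functions, I. *Serdica* 8 (1982).
10. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990).
11. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).
12. T. Moriyama. Asymptotic properties of parametric and nonparametric probability density estimators of sample maximum. arXiv:2206.04868.
13. F. Navarro, C. Chesneau and J. Fadili. On adaptive wavelet estimation of a class of weighted densities. arXiv:1207.1056.
14. T. Patschkowski and A. Rohde. Adaptation to lowest density regions with application to support recovery. arXiv:1408.4057.
15. F. J. Samaniego. On closure of the IFR class under formation of coherent systems. *IEEE Trans. Reliab.* 34 (1985).
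16. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
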